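# On the Identifiability of Compositional Gaussian Process Kernels: A Newton Polyhedron Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) kernels are often assembled from sums and products of simple kernels on different inputs, and the fitted components are then read as findings about the data. We determine which of these findings can be learned from one realization on a bounded domain. Our class contains all sums and products of Matérn kernels on disjoint blocks of inputs, together with RBF, periodic and rational quadratic kernels under a domination condition. Two such GPs are equivalent if and only if an explicit family of coefficients agrees. The family is read off from the Newton polyhedra spanned by the smoothness vectors of the components. For noisy data at $n$ random sites, the same polyhedra give the exact order of the Kullback–Leibler divergence and the minimax rate for each mixing weight, through a linear program. On compact parameter sets with known smoothness, we construct consistent estimators of all continuous identifiable parameters. As applications, we show that all interaction parameters of an additive Matérn GP are identifiable, and that two components can jointly hide a third that neither hides alone. Without the domination condition, identifiability can depend on the domain.

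## 1 Introduction

Much of the appeal of GP regression comes from building kernels out of parts. Additive GPs attach a variance to each order of interaction (Duvenaud et al., 2011). Compositional kernel search and the Automatic Statistician explore sums and products of one-dimensional kernels and report the summands as trends, seasonal effects and interactions (Duvenaud et al., 2013; Lloyd et al., 2014). Such a report presupposes that the data can tell the selected kernel from its competitors.

Chen et al. (2023) questioned this premise. They studied sums of isotropic Matérn kernels whose smoothness parameters differ by at least one. In dimension at most three, such a sum is equivalent to its roughest summand, so no mixing weight can be estimated consistently. They asked about dimension four, other base kernels, finite samples and consistent estimation.

Two classes of kernels are now well understood. The first consists of spectral densities that decay at the same polynomial rate in every direction. Following work on the Matérn family by Zhang (2004), Anderes (2010), Bolin and Kirchner (2023) and Pillai (2026), Castruccio (2026a) characterized equivalence for such densities when they have a power-law expansion. This settles the mixtures of Chen et al. in every dimension. Castruccio (2026b) develops the corresponding estimation theory, and excludes separable models and direction-dependent smoothness. The second class consists of holomorphic kernels (Qaqish and Li, 2025).

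Sums of products of Matérn kernels on different inputs belong to neither class. Their spectral measures can charge coordinate subspaces and can decay at different rates in different directions. There is usually no roughest summand. For a single product, all parameters are known to be estimable in particular cases (Ying, 1993; Loh, 2005), and Safikhani and Xiao (2018) give sufficient conditions for equivalence of certain anisotropic fields. We know of no necessary and sufficient criterion that covers even a general sum of two products in the plane.

Our findings are as follows.

- Equivalence of compositional kernels is decided by their Newton polyhedra, in every dimension and including all boundary cases (Theorem 1). The criterion extends to multi-output kernels (Theorem 4).
- The information in $n$ noisy observations has exact order $n^\gamma(\log n)^m$. Here $\gamma$ is the value of a linear program and $m$ is the dimension of its solution set. This gives the minimax rates for the mixing weights (Theorem 2).
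- With the structure and smoothness fixed, every continuous identifiable parameter has a consistent estimator (Theorem 3).
- Outside our class, no criterion independent of the domain exists (Proposition 1).

Several ingredients are classical. The sufficiency proof is a periodic form of the integral test of Skorokhod and Yadrenko (1973). Tapered Fourier coefficients are used by Stein (1995), Pillai (2026) and Castruccio (2026a), and Anderes (2010) removes a leading term in order to estimate the next one. The smoothness gap $1/4$ in one dimension appears in van Zanten (2007). Newton polyhedra are a standard tool for questions of asymptotics and integrability (Varchenko, 1976), and our condition has the same shape as Howald's (2001) formula for multiplier ideals. The main step here is the construction of quadratic statistics that isolate one coefficient of the kernel exactly, with a freely chosen frequency scale in each block. Proofs are in the Appendix.

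## 2 Gaussian processes, kernels and coefficients

Split the inputs into blocks, $\mathbb R^p=\mathbb R^{p_1}\times\dots\times\mathbb R^{p_J}$. Let $D\subset\mathbb R^p$ be a bounded Borel set with nonempty interior. All GPs are centered and stationary. We write $K\equiv\widetilde K$ if the two GPs have mutually absolutely continuous laws on $D$. The Matérn correlation is $M_\nu(r)=2^{1-\nu}\Gamma(\nu)^{-1}r^\nu\mathcal K_\nu(r)$, where $\mathcal K_\nu$ is the modified Bessel function of the second kind.

**Definition 1.** A *factor* on block $j$ is a finite product of kernels of two kinds:

- Matérn kernels $M_\nu(\|Bh\|)$, with $\nu>0$ and $B$ invertible;
- correlation functions that are real-analytic on $\mathbb R^{p_j}$, such as the RBF, rational quadratic, periodic and cosine kernels.

Its *smoothness* is the least $\nu$ among its Matérn kernels. If it has none, its smoothness is $\infty$ when it is nonconstant, and the symbol $*$ when it equals $1$. A *compositional kernel* is
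$$K(h)=\sum_{l=1}^L w_lK_l(h),\qquad K_l(h)=\prod_{j=1}^Jk_{lj}(h_j),\qquad w_l>0,$$
where $k_{lj}$ is a factor on block $j$, with smoothness $\nu_{lj}$.

Any expression in sums, products and positive multiples of these base kernels expands to this form.

We order smoothness values by placing $*$ above $\infty$. An *index* is a vector $s\in((0,\infty]\cup\{*\})^J$, and indices are ordered coordinatewise. Put
$$T(s)=\{j:s_j\ne *\},\qquad S(s)=\{j:s_j<\infty\}.$$
Component $l$ has the index $\nu_l=(\nu_{lj})_j$. It is of *Matérn type* if no $\nu_{lj}$ equals $\infty$.

**Definition 2.** For $T\subset\{1,\dots,J\}$, let $\mathcal L_T$ be the set of Matérn-type components with $T(\nu_l)\supset T$. The *Newton polyhedra* of $K$ are
$$\mathcal N_T=\operatorname{conv}\{(\nu_{lj})_{j\in T}:l\in\mathcal L_T\}+[0,\infty)^T .$$
They are empty when $\mathcal L_T$ is empty. The kernel is *admissible* if, for each $l$, some $z\in\mathcal N_{T(\nu_l)}$ satisfies $z_j\le\nu_{lj}$ for all $j\in T(\nu_l)$.

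Matérn-type components satisfy this condition automatically. Hence all sums and products of Matérn kernels are admissible. When $J=1$, so is every expression that contains a Matérn kernel.

Next we define the coefficients. Let $v$ be a linear combination of factors on a block of dimension $d$, and let $\Psi\in C_c^\infty$ equal $1$ near the origin. Lemma 2 gives an expansion of the Fourier transform,
$$\widehat{\Psi v}(\omega)\sim\sum_{s>0}\|\omega\|^{-2s-d}\,(\pi_sv)(\omega),\qquad\|\omega\|\to\infty,\tag{1}$$
over a discrete set of exponents $s$. Each $\pi_sv$ is independent of $\Psi$, and is a polynomial in $\log\|\omega\|$ with coefficients depending on $\omega/\|\omega\|$. Set $\pi_sv=0$ for all other finite $s$, and set
$$\pi_\infty v=v-v(0),\qquad \pi_*v=v(0).$$
For example, $v=M_\nu(\alpha\|h\|)$ has $\pi_{\nu+i}v=c_{\nu,d}\binom{-\nu-d/2}{i}\alpha^{2\nu+2i}$ for $i=0,1,\dots$, with $c_{\nu,d}>0$.

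**Definition 3.** The *coefficient* of $K$ at the index $s$ is
$$K^{[s]}=\sum_lw_l\bigotimes_j\pi_{s_j}k_{lj}.$$

The definition extends linearly to differences of kernels.

We call $K$ *log-free* if no factor contains both a Matérn kernel of integer smoothness and a second Matérn kernel. This always holds for the usual half-integer values. It is needed only in Theorems 2 and 3.

## 3 Univariate GP: compositional kernels

**Definition 4.** An index $s$ is *hidden* for $K$ if some $z\in\mathcal N_{T(s)}$ satisfies
$$z_j+p_j/4<s_j\quad\text{for all }j\in T(s).$$
Otherwise it is *visible*.

When all $s_j$ are finite, $s$ is hidden exactly when $s-(p_1,\dots,p_J)/4$ is an interior point of the Newton polyhedron.

**Theorem 1.** *Let $K$ and $\widetilde K$ be admissible. Then $K\equiv\widetilde K$ if and only if*
$$K^{[s]}=\widetilde K^{[s]}\quad\text{for every index $s$ that is visible for $K$.}$$
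*In that case the kernels have the same Newton polyhedra. Otherwise the two GPs are orthogonal.*

The visible coefficients are therefore a complete set of identifiable, or microergodic, parameters. The two kernels may differ in their smoothness values and in their numbers of components. For $J=1$ the visible indices are $s\le\min_l\nu_l+p/4$, which for Matérn mixtures is the criterion of Castruccio (2026a).

The set $\{s:K^{[s]}\ne\widetilde K^{[s]}\}$ has finitely many minimal elements (Lemma 4), which we denote by $E(K-\widetilde K)$. Any index above a hidden index is hidden. So it suffices to check one system of linear inequalities for each minimal element.

**Corollary 1.** *Let $K'$ be a single component with index $\nu$, let $w>0$, and suppose $K$ and $K+wK'$ are admissible. Then $K+wK'\equiv K$ if and only if $\nu$ is hidden for $K$.*

We now turn to finite samples. The data are
$$y_i=f(x_i)+\tau\epsilon_i,\qquad i=1,\dots,n,\quad n\ge3,\tag{2}$$
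where $f$ is the GP, the $x_i$ are uniform on $D$, the $\epsilon_i$ are standard normal, all are independent, and $\tau>0$ is fixed. Let $\mathbb P_n$ be the law of $(x_i,y_i)_{i\le n}$.

Put $a_{lj}=2\nu_{lj}+p_j$. For an index $s$ with $T=T(s)$, $S=S(s)$ and $\mathcal L_T\neq\emptyset$, define
$$\gamma(s)=\max_{t\in[0,\infty)^S}\Big[2\min\Big\{1,\ \min_{l\in\mathcal L_T}\sum_{j\in S}a_{lj}t_j\Big\}-\sum_{j\in S}(4s_j+p_j)t_j\Big].\tag{3}$$
This is a linear program. Let $m(s)$ be the dimension of its set of maximizers, and put
$$r_n(s)=n^{\gamma(s)}(\log n)^{m(s)} .$$
By Lemmas 5 and 9, $r_n(s)\to\infty$ exactly when $s$ is visible. Below, $\asymp$ means equality up to constants independent of $n$.

**Theorem 2.**

*(i) Let $K\ne\widetilde K$ be admissible and log-free, with the same Newton polyhedra. Then*
$$\mathrm{KL}(\mathbb P_n\,\|\,\widetilde{\mathbb P}_n)\asymp\max_{s\in E(K-\widetilde K)}r_n(s).$$

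*(ii) Let $K_w=\sum_lw_lK_l$, where the $K_l$ are known log-free Matérn-type components with distinct indices $\nu_l$. Let $0<w_-<w_+<\infty$. Then, for every $l$,*
$$\inf_{\widehat w_l}\ \sup_{w\in[w_-,w_+]^L}\mathbb E_w(\widehat w_l-w_l)^2\asymp\frac1{r_n(\nu_l)} .$$

For a single Matérn kernel, (3) gives $\gamma=p/(2\nu+p)$ and $m=0$. This is the known rate with a nugget (Chen et al., 2000; Tang et al., 2021; Castruccio, 2026b).

Ranges, anisotropy matrices and periods are usually unknown too. Let $(K_\theta)_{\theta\in\Theta}$ be admissible log-free kernels indexed by a compact metric space. Assume that the algebraic expression, the Matérn smoothness values and the indices $\nu_l$ do not depend on $\theta$. Assume also that the weights and the matrices $B$ are continuous in $\theta$, and that the analytic kernels are continuous in $\theta$ as elements of $C^\infty_{\rm loc}$.

**Theorem 3.** *A continuous function $\xi:\Theta\to\mathbb R$ has a consistent estimator from the data (2) if and only if $\xi(\theta)$ is determined by the visible coefficients of $K_\theta$.*

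Finally, admissibility cannot simply be removed from Theorem 1.

**Proposition 1.** *Let $p_1=p_2=1$, $\mathrm{Per}(h)=e^{\cos h-1}$, and*
$$K=M_{1/2}(|h_1|)\mathrm{Per}(h_2)+M_{3/2}(|h_1|)M_{1/2}(|h_2|),\qquad\widetilde K=K+M_{7/4}(|h_1|)\cos(h_2/2).$$
*The two GPs are equivalent on $[0,1]\times[0,\tfrac12]$ and orthogonal on $[0,1]\times[0,2\pi]$.*

## 4 Multivariate GP: sums of multiplicative kernels

For $q$ outputs, consider $K=\sum_lA_lK_l$, where the $A_l$ are positive definite $q\times q$ matrices and the $K_l$ are components as above. We define polyhedra, admissibility and visibility through the scalar kernel $\sum_lK_l$, and set $K^{[s]}=\sum_lA_lK_l^{[s]}$.

**Theorem 4.** *Theorem 1 holds for these kernels, with matrix-valued coefficients.*

For one isotropic Matérn component and $p\le3$, the only nonzero visible coefficient is a multiple of $\alpha^{2\nu}A_1$. This recovers the parameter found by Chen et al. (2023) using Bachoc et al. (2022).

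## 5 Application

### 5.1 Application 1: additive GPs

Let all blocks be one-dimensional, fix $\nu_1,\dots,\nu_J>0$, and consider
$$K=\sum_{T\in\mathcal T}w_T\prod_{j\in T}M_{\nu_j}(\alpha_{T,j}|h_j|),\tag{4}$$
where $\mathcal T$ is a nonempty family of sets of inputs.

**Corollary 2.** *Two kernels of the form (4) are equivalent if and only if all of the following agree:*

1. *the nonempty sets in $\mathcal T$;*
2. *$w_T$ and all $\alpha_{T,j}$, for every interaction ($|T|\ge2$);*
3. *$w_{\{j\}}\alpha_{\{j\},j}^{2\nu_j}$, for every main effect.*

So interaction variances are identifiable, while main-effect variances are not when their ranges are unknown.

Suppose the ranges are known and all $\nu_j=\nu$. For $T\neq\emptyset$, the maximizers in (3) form the simplex $\sum_{j\in T}t_j=1/(2\nu+1)$. The minimax squared error for $w_T$ is then of order
$$n^{-1/(2\nu+1)}(\log n)^{-(|T|-1)} .$$
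The rate improves with the order of the interaction.

### 5.2 Application 2: joint masking

In the plane, consider
$$K=M_{1/2}\otimes M_{7/2}+M_{7/2}\otimes M_{1/2}+w\,M_\mu\otimes M_\mu .$$
The first two components span the polyhedron $\{z_1,z_2\ge\frac12,\ z_1+z_2\ge4\}$. Theorem 2 gives the following rates.

| Smoothness | Minimax squared error for $w$ |
|---|---|
| $2\le\mu<9/4$ | $n^{-(9-4\mu)/5}$ |
| $\mu=9/4$ | $1/\log n$ |
| $\mu>9/4$ | bounded away from zero |

At $\mu=5/2$, the third component is rougher than each of the others in one coordinate. It can be detected with certainty against either one, but not against their sum. Comparing components in pairs therefore cannot decide identifiability.

### 5.3 Application 3: seasonal components

For a time series, a periodic kernel added to a Matérn kernel has index $\infty$ and is always hidden. Neither its weight nor its period is identifiable on a bounded interval.

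Now let block 1 be space and block 2 be time, and take
$$K=M_{\nu_1}(\|h_1\|)M_{\nu_2}(|h_2|)+w\,M_\mu(\|h_1\|)\,\mathrm{Per}(h_2),\qquad\mu\ge\nu_1 .$$
By Corollary 1, the seasonal term can be detected with certainty if and only if $\mu\le\nu_1+p_1/4$. This holds even when the observation window is shorter than one period.

## 6 Discussion and future work

With one block of inputs, the roughest component determines what can be learned. With several blocks, that role passes to the convex hull of the smoothness vectors. Once a kernel structure is selected, a small linear program shows which weights can be estimated and at what rate.

The results have limits. The blocks are disjoint and the kernels are stationary, which leaves out overlapping groups of inputs, linear kernels and change points. Theorems 2 and 3 use a uniform random design, and the estimators assume known smoothness. Theorem 2 gives orders but not constants. For inadmissible kernels, Proposition 1 shows that a classification must involve the geometry of the domain, and we leave this open.

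## A Proof of Theorem 1 and Corollary 1

Translation and dilation do not affect the criterion, so we assume $Q\subset D\subset[-1,1]^p$ for an open cube $Q=\prod_jQ_j$. For kernels, $K\preceq K'$ means that $K'-K$ is positive semidefinite on $[-1,1]^p$. Constants in $\lesssim$ never depend on frequencies, scales, $\varepsilon$ or $n$.

Let $V_j$ be the finite-dimensional space spanned by $1$ and the block-$j$ factors of the kernels under discussion. Let $V=\bigotimes_jV_j$, regarded as a space of functions on $\mathbb R^p$. Write $\langle k\rangle=\max(1,\|k\|)$ and $\mathbb D=\{1,2,4,\dots\}$.

**Lemma 1** (Hájek, 1958; Stein, 1999, Section 4.2). *Two centered GPs are either equivalent or orthogonal. They are equivalent if and only if the symmetrized Kullback–Leibler divergences of their finite-dimensional marginals are uniformly bounded. In that case each kernel is dominated on $D$ by a constant multiple of the other.*

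We also use the standard fact that, when $c\Sigma\preceq\widetilde\Sigma\preceq C\Sigma$, both divergences between $N(0,\Sigma)$ and $N(0,\widetilde\Sigma)$ are comparable to
$$\|\Sigma^{-1/2}(\Sigma-\widetilde\Sigma)\Sigma^{-1/2}\|_F^2 .\tag{5}$$
The constants depend only on $c$ and $C$. Singular matrices are restricted to their common range.

### A.1 Expansions and upper bounds

**Lemma 2.** *The expansion (1) holds, in the sense that finitely many terms leave an error smaller than any given power of $\|\omega\|$. The $\pi_sv$ are smooth off the origin. The possible exponents, and a bound on the powers of the logarithm, depend only on the list of Matérn smoothness values. Moreover:*

*(i) A factor $v$ of smoothness $\nu$ has $\pi_sv=0$ for $s<\nu$, and $\pi_\nu v\neq0$. If $\nu$ is finite, $\pi_\nu v$ is positive and contains no logarithm.*

*(ii) For the factors of a log-free kernel, no $\pi_sv$ contains a logarithm.*

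*Proof.* There are entire functions $b_0,b_1$ with $M_\nu(r)=b_0(r^2)+r^{2\nu}b_1(r^2)$ for noninteger $\nu$. For integer $\nu$, the second term carries an extra factor $\log r$. Multiply these series and the Taylor series of the analytic kernels. For each integer $N\geq1$, this gives
$$v=\sum_{e<N}v_e+(\text{a function of class }C^{N-1}).$$
Here $e$ runs over nonnegative integer combinations of $1$ and the numbers $2\nu$, and $v_0$ is constant. Each $v_e$ is a polynomial in $\log\|h\|$ whose coefficients are homogeneous of degree $e$ and smooth off the origin.

Off the origin, $\widehat v_e$ has the same form with degree $-e-d$. This is Hörmander (1990, Theorems 7.1.16 and 7.1.18), with logarithms obtained by differentiating in $e$. The transform of $(1-\Psi)v_e$ decreases rapidly at infinity, by integration by parts. This proves (1), with $\pi_sv=\|\omega\|^{2s+d}\widehat v_{2s}$. Polynomials contribute nothing.

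For (i), the cases $\nu=\infty$ and $\nu=*$ are immediate. For finite $\nu$, the terms $v_e$ with $e<2\nu$ are polynomials. Modulo polynomials, $v_{2\nu}$ is the sum of the corresponding terms of the Matérn kernels of smoothness $\nu$ in $v$. Each contributes the leading term of its spectral density $c(1+\|B^{-\top}\omega\|^2)^{-\nu-d/2}$, which is positive.

In case (ii), any logarithm in $v_e$ is multiplied by a polynomial. So $v_e(ch)-c^ev_e(h)$ is a polynomial for each $c>0$, and $\widehat v_e$ is homogeneous off the origin. ∎

Fix an admissible $K$. For $R\in[1,\infty)^T$, put
$$F_T(R)=\sum_{l\in\mathcal L_T}\prod_{j\in T}R_j^{-a_{lj}} .$$
The weighted inequality of arithmetic and geometric means gives
$$\prod_{j\in T}R_j^{-2z_j-p_j}\le F_T(R)\qquad(z\in\mathcal N_T).\tag{6}$$
For $k=(k_1,\dots,k_J)\in\mathbb Z^p$, let $T_k=\{j:k_j\ne0\}$ and $F(k)=F_{T_k}((\langle k_j\rangle)_j)$. Since $\mathcal L_T$ shrinks as $T$ grows,
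$$F(k)\ge F_T((\langle k_j\rangle)_j)\qquad(T\supset T_k).\tag{7}$$

**Lemma 3.** *The kernel $W(h)=\sum_kF(k)e^{ik\cdot h}$ satisfies $cW\preceq K\preceq CW$.*

*Proof.* On each block, take an even smooth cutoff $\chi$ that equals $1$ on $[-2,2]^d$ and is supported in $(-\pi,\pi)^d$. Replace every nonconstant factor $v$ by the periodization of $\chi v$. This leaves $K$ unchanged on $[-2,2]^p$.

Take $z$ as in the admissibility condition for component $l$. By Lemma 2, the Fourier coefficients of this component are bounded by a constant times
$$1\{T_k\subset T(\nu_l)\}\prod_{j\in T(\nu_l)}\langle k_j\rangle^{-2z_j-p_j}.$$
By (6) and (7), this is at most $F(k)$. Hence $K\preceq CW$.

For the lower bound, let $v$ be a factor of finite smoothness $\nu$, and put $a=2\nu+d$. Its spectral density is a Matérn density of smoothness $\nu$ convolved with a probability measure, so it is at least $c\langle\omega\rangle^{-a}$. A finite signed measure $u$ on $[-1,1]^d$ satisfies $\widehat u=(2\pi)^{-d}\,\widehat u*\widehat\chi$. By Cauchy–Schwarz,
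$$\sum_k\langle k\rangle^{-a}|\widehat u(k)|^2\lesssim\int|\widehat u(\omega)|^2\sum_k\langle k\rangle^{-a}|\widehat\chi(k-\omega)|\,d\omega\lesssim\int\langle\omega\rangle^{-a}|\widehat u(\omega)|^2d\omega .$$
Thus $v\succeq cW_a$, where $W_a(h)=\sum_k\langle k\rangle^{-a}e^{ik\cdot h}$. Products of positive semidefinite kernels preserve this order. The lower bound follows because
$$W=\sum_{l\in\mathcal L_\emptyset}\ \prod_{j\in T(\nu_l)}W_{a_{lj}}(h_j).\tag{8}$$
∎

**Lemma 4.** *Let $0\ne\Delta\in V$. The set $\{s:\Delta^{[s]}\ne0\}$ has a finite nonempty set $E(\Delta)$ of minimal elements, and each of its members lies above one of them. On $[-2,2]^p$ we have $\Delta(h)=\sum_kg(k)e^{ik\cdot h}$, with $g$ real and*
$$|g(k)|\lesssim\sum_{s\in E(\Delta)}g_s(k),\qquad g_s(k)=1\{T_k\subset T(s)\}\prod_{j\in T(s)}\langle k_j\rangle^{-2\bar s_j-p_j}.$$
*Here the numbers $\bar s_j\in(0,s_j)$ are arbitrary. In the log-free case one may take $\bar s_j=s_j$ for $j\in S(s)$.*

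*Proof.* The subspaces $\{v\in V_j:\pi_{\sigma'}v=0\text{ for all }\sigma'<\sigma\}$ decrease with $\sigma$, and at $\sigma=*$ they reduce to the constants. Choose complements to obtain a finite direct sum $V_j=\bigoplus_\sigma V_{j,\sigma}$. On $V_{j,\sigma}$, the map $\pi_\sigma$ is injective and the maps $\pi_{\sigma'}$ with $\sigma'<\sigma$ vanish.

Write $\Delta=\sum_s\Delta_s$ with $\Delta_s\in\bigotimes_jV_{j,s_j}$. Then $\Delta_{s'}^{[s]}=0$ unless $s'\le s$, and $\Delta_s^{[s]}\ne0$ whenever $\Delta_s\ne0$. So $E(\Delta)$ is the set of minimal $s$ with $\Delta_s\ne0$, which proves the first claim.

Periodize the elements of $V_{j,\sigma}$ for $\sigma\ne*$ as in Lemma 3, and leave constants unchanged. By Lemma 2, the Fourier coefficients of $\Delta_{s'}$ are $O(g_s)$ whenever $s\le s'$. ∎

For an index $s$, write $T=T(s)$ and $S=S(s)$. For $R\in\mathbb D^S$, set $R_j=1$ on $T\setminus S$, and define
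$$\iota_s(R,\varepsilon)=\frac{\prod_{j\in S}R_j^{-4s_j-p_j}}{(F_T(R)+\varepsilon)^2},\qquad I_s(\varepsilon)=\sum_{R\in\mathbb D^S}\iota_s(R,\varepsilon).$$
We regard $\bar s$ as an index by putting $\bar s_j=*$ outside $T$. Grouping frequencies into dyadic boxes and using (7) gives
$$\sum_{k:\,g_s(k)\neq0}\frac{g_s(k)^2}{(F(k)+\varepsilon)^2}\lesssim I_{\bar s}(\varepsilon).\tag{9}$$

**Lemma 5.** *If $s$ is hidden, then $I_s(0)<\infty$. If $s$ is visible, then $I_s(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. If $s$ is visible and $\mathcal L_T\ne\emptyset$, there is $t\in[0,1]^S$ with $\max_jt_j=1$ such that the scales $R^{(r)}_j=2^{\lfloor rt_j\rfloor}$ satisfy $\iota_s(R^{(r)},0)\gtrsim1$ for $r=1,2,\dots$*

*Proof.* If $z$ is as in Definition 4, then (6) gives $\iota_s(R,0)\le\prod_{j\in S}R_j^{-4(s_j-z_j-p_j/4)}$. This is summable.

Let $s$ be visible. If $\mathcal L_T=\emptyset$, then $F_T=0$ and the divergence is clear. Otherwise $S\ne\emptyset$, and the projection of $\mathcal N_T$ to $\mathbb R^S$ is a convex set disjoint from the open orthant $\{z:z_j<s_j-p_j/4\}$. A separating hyperplane has a nonzero normal $t\ge0$, and $\sum_St_j(s_j-p_j/4)\le\sum_St_j\nu_{lj}$ for all $l\in\mathcal L_T$. Equivalently,
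$$\sum_{j\in S}(4s_j+p_j)t_j\le2\sum_{j\in S}a_{lj}t_j\qquad(l\in\mathcal L_T).$$
After normalizing $t$, this gives $\iota_s(R^{(r)},0)\gtrsim1$. The $R^{(r)}$ are distinct, so monotone convergence completes the proof. ∎

### A.2 Isolating a coefficient

Fix a block $j$, of dimension $d$. For $\phi,\phi'\in C_c^\infty(Q_j)$, put
$$v(\phi,\phi')=\iint v(x-y)\overline{\phi(x)}\phi'(y)\,dx\,dy.$$
Let $a_+\ge1$ be an upper bound for all finite $a_{lj}$. We use three families of pairs $(\phi,\phi')$, which we call *probes*. Each probe is assigned a *frequency* $\rho$.

**(a)** Choose finitely many pairs whose functionals $v\mapsto v(\phi,\phi')$ span the dual of $V_j$. Assign them $\rho=0$. Such pairs exist: a function in $V_j$ annihilated by all pairs vanishes near $0$, and hence everywhere, because it is analytic off $0$.

**(b)** Choose finitely many pairs $(\eta,\eta')$ of functions with integral zero whose functionals span the annihilator of the constants in $V_j$. Such pairs exist: if all mean-zero pairs annihilate $v$, its second distributional derivatives vanish near $0$. Being even, $v$ is then constant near $0$, and hence everywhere. For every $R\in\mathbb D$, include the probes $(R^{-a_+}\eta,R^{-a_+}\eta')$, with $\rho=R$.

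**(c)** Take real $\psi,\psi'\in C_c^\infty(Q_j)$ with $\int\psi'=1$ and $\psi=1$ near the support of $\psi'$. For $k\in\mathbb Z^d\setminus\{0\}$, write $e_k(x)=e^{ik\cdot x}$ and include
$$\phi_k=\psi e_k-\Big(\int\psi e_k\Big)\psi',\qquad\phi_k'=\psi'e_k-\Big(\int\psi'e_k\Big)\psi',\qquad\rho=\|k\| .$$
The function $\Psi(h)=\int\psi(y+h)\psi'(y)\,dy$ equals $1$ near $0$. For every $N$,
$$v(\phi_k,\phi_k')=\widehat{\Psi v}(k)+O(\|k\|^{-N}).\tag{10}$$

Both members of any probe with $\rho\ge1$ have integral zero.

A probe on $Q$ is a tensor product of one probe from each block. It has a frequency vector $\rho$, and we put $F(\rho)=F_{\{j:\rho_j\ge1\}}(\rho)$. For a function $G$ on $Q\times Q$, define
$$\langle G,K\rangle=\iint G(x,y)K(x-y)\,dx\,dy,\qquad\|G\|_\varepsilon=\|(K+\varepsilon)^{1/2}G(K+\varepsilon)^{1/2}\|_{\rm HS}.$$
In the second formula, $K$ and $G$ act as integral operators on $L^2(Q)$.

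**Lemma 6.** *If $G(x,y)=\sum u\,\overline{\phi(x)}\phi'(y)$ is a finite combination of probes with coefficients $u$, then*
$$\|G\|_\varepsilon^2\lesssim\sum|u|^2(F(\rho)+\varepsilon)^2 .$$

*Proof.* On one block, for $0\le a\le a_+$, we claim that
$$\sum_{k'\in\mathbb Z^d}\langle k'\rangle^{-a}\Big|\sum_\phi c_\phi\widehat\phi(k')\Big|^2\lesssim\sum_\phi|c_\phi|^2\max(1,\rho)^{-a}.\tag{11}$$
For the functions $\psi e_k$, Cauchy–Schwarz bounds the left side by a constant times
$$\sum_k|c_k|^2\sum_{k'}\langle k'\rangle^{-a}|\widehat\psi(k'-k)|\lesssim\sum_k|c_k|^2\langle k\rangle^{-a}.$$
The remaining terms are the probes in (a) and (b) and the corrections in (c). These are multiples of finitely many fixed functions, with multipliers $\kappa$ satisfying $\sum|\kappa|^2\max(1,\rho)^{a_+}<\infty$. Cauchy–Schwarz handles them as well. The same proof gives (11) for the functions $\phi'$.

So the Gram matrix of the $\phi$ under $W_a$ is at most $C\operatorname{diag}(\max(1,\rho)^{-a})$. Taking $a=0$, their $L^2$ Gram matrix is bounded. Under the constant kernel, their Gram matrix is at most $C\operatorname{diag}(1\{\rho=0\})$.

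Take Kronecker products, and use (8) and Lemma 3. The Gram matrices of the tensor products $\phi$, and of the $\phi'$, under $K+\varepsilon$ are at most $C\operatorname{diag}(F(\rho)+\varepsilon)$. Hence
$$(K+\varepsilon)^{1/2}G(K+\varepsilon)^{1/2}=X\operatorname{diag}\big(u(F(\rho)+\varepsilon)\big)Y^*,$$
where $X$ and $Y$ have uniformly bounded operator norms. ∎

For a function $q$ of $\omega$, let $\delta q(\omega)=q(2\omega)-q(\omega)$. On polynomials in $\log\|\omega\|$, this is a difference operator. Fix a finite exponent $\sigma$, an integer $i\ge0$ and a real $\zeta\in C_c^\infty(\{1<\|\omega\|<2\})$. Put
$$\lambda_R(v)=\int\zeta(\omega)\,(\delta^i\pi_\sigma v)(R\omega)\,d\omega .\tag{12}$$

**Lemma 7.** *For each $R\in\mathbb D$, there is a finite combination $\ell_R(v)=\sum u\,v(\phi,\phi')$ of probes with frequencies in $[R,CR]$ such that*
$$\ell_R=\lambda_R\ \text{ on }V_j,\qquad\sum|u|^2\lesssim R^{4\sigma+d}.$$
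*Moreover, $\ell_R(v)-\lambda_R(v)\to0$ as $R\to\infty$ for any factor $v$ with the same list of Matérn smoothness values as one of the factors spanning $V_j$.*

*Proof.* Put $a=2\sigma+d$ and $\tilde v(k)=v(\phi_k,\phi'_k)$. By (1) and (10), $\tilde v(k)$ is a finite sum of terms $\|k\|^{-a'}q(k)$, plus an error $O(\|k\|^{-a-2a_+})$.

Let $Z$ be the dilation $Z\tilde v(k)=\tilde v(2k)$. On the term with exponent $a'$, it acts on $q$ as $2^{-a'}(1+\delta)$. Also $\delta^Nq=0$ for some fixed $N$. By Hermite interpolation, choose a polynomial $P$ such that:

- $P(z)-(2^az-1)^i$ vanishes to order $N$ at $2^{-a}$;
- $P$ vanishes to order $N$ at each of the other points $2^{-a'}$.

Then
$$\|k\|^aP(Z)\tilde v(k)=(\delta^i\pi_\sigma v)(k)+O(\|k\|^{-2a_+}).$$
Define
$$\ell_R^0(v)=R^{-d}\sum_k\zeta(k/R)\|k\|^aP(Z)\tilde v(k).$$
It uses frequencies in $[R,CR]$, and its squared coefficients sum to $O(R^{2a-d})=O(R^{4\sigma+d})$.

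Every derivative of $\omega\mapsto\zeta(\omega)(\delta^i\pi_\sigma v)(R\omega)$ is bounded by a constant times a power of $\log(2R)$. Poisson summation therefore gives
$$\ell^0_R(v)-\lambda_R(v)=O(R^{-2a_+}).$$
This holds for every $v$ in the statement, because $P$ depends only on the smoothness values.

On $V_j$, the difference $\lambda_R-\ell_R^0$ annihilates constants and has norm $O(R^{-2a_+})$. It is thus a combination, with bounded coefficients, of the probes in (b) of frequency $R$. Adding this combination to $\ell_R^0$ gives $\ell_R$. The added term tends to zero on any bounded $v$. ∎

Given an index $s$, we consider families of functionals $\Lambda_R=\bigotimes_j\lambda^{(j)}$ on $V$, indexed by $R\in\mathbb D^S$, of the following form:
$$\lambda^{(j)}(v)=\begin{cases}\lambda_{R_j}(v)\text{ as in (12), with }\sigma=s_j\text{ and fixed }i_j,\zeta_j,&s_j<\infty,\\ v(h_j)-v(0)\text{ for a fixed }h_j,&s_j=\infty,\\ v(0),&s_j=*.\end{cases}\tag{13}$$

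**Lemma 8.**

*(i) If $\Delta\in V$ and $\Delta^{[s]}\ne0$, some family (13) has $\Lambda_R(\Delta)$ equal to a nonzero constant independent of $R$.*

*(ii) For every family (13), there are real symmetric $G_R\in C_c^\infty(Q\times Q)$ with $\langle G_R,\cdot\rangle=\Lambda_R$ on $V$, such that finite combinations satisfy*
$$\Big\|\sum_Rb_RG_R\Big\|_\varepsilon^2\lesssim\sum_R\frac{b_R^2}{\iota_s(R,\varepsilon)}.$$
*In particular, for every $\varepsilon>0$, some finite convex combination $G$ of the $G_R$ satisfies $\|G\|_\varepsilon^2\lesssim1/I_s(\varepsilon)$.*

*Proof.* (i) The coefficient $\Delta^{[s]}$ is a nonzero polynomial in the variables $\log\|\omega_j\|$, $j\in S$. Choose a multi-degree $(i_j)$ that is coordinatewise maximal among its monomials. Applying $\delta^{i_j}$ in each block $j\in S$ kills every other monomial. What remains is a nonzero function that is homogeneous of degree zero in each $\omega_j$. Some choice of the $h_j$ and $\zeta_j$ gives it a nonzero integral. By homogeneity, the integral does not depend on $R$.

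(ii) Represent $\lambda^{(j)}$ by Lemma 7 for $j\in S$, by probes (b) of frequency $1$ for $j\in T\setminus S$, and by probes (a) for $j\notin T$. Let $G_R$ be the tensor product.

Its squared coefficients sum to $O(\prod_SR_j^{4s_j+p_j})$. Each of its probes has $\{j:\rho_j\ge1\}=T$ and $F(\rho)\le F_T(R)$. A given probe is used for a bounded number of scales $R$. The inequality now follows from Lemma 6. Taking real parts and symmetrizing preserves $\Lambda_R$ and does not increase the norm.

For the last claim, take $b_R$ proportional to $\iota_s(R,\varepsilon)$ on a finite set that carries at least half of $I_s(\varepsilon)$. ∎

### A.3 Conclusion

*Proof of Theorem 1.* Put $\Delta=K-\widetilde K$. By Lemma 1, it is enough to characterize equivalence.

**Necessity.** Suppose that $K\equiv\widetilde K$ and that $\Delta^{[s]}\ne0$ for a visible $s$. Take $G$ from Lemma 8 and consider the statistic
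$$\iint G(x,y)f(x)f(y)\,dx\,dy.$$
Its means under the two laws differ by a nonzero constant independent of $\varepsilon$. Its variance under $K$ is
$$2\|G\|_0^2\le2\|G\|_\varepsilon^2\lesssim1/I_s(\varepsilon),$$
which tends to zero by Lemma 5. By Lemma 1, $\widetilde K$ is dominated by a multiple of $K$, so the variance under $\widetilde K$ also tends to zero. Chebyshev's inequality shows that the laws are orthogonal, a contradiction.

**Equality of the polyhedra.** Assume that all visible coefficients agree, and suppose $\mathcal N_T(K)\ne\mathcal N_T(\widetilde K)$. Then some vertex $z$ of $\mathcal N_T(K+\widetilde K)$ lies outside one of the two polyhedra. It equals $(\nu_{lj})_{j\in T}$ for a component of the other kernel.

Let $s$ equal $z$ on $T$ and $*$ elsewhere. A vertex is coordinatewise minimal in $\mathcal N_T(K+\widetilde K)$, so $s$ is visible for $K$.

A component contributes to the coefficient at $s$ only if $\nu_{lj}\le z_j$ on $T$. By admissibility, $(\nu_{lj})_{j\in T}$ then lies in the polyhedron of its own kernel. By minimality, it equals $z$. Its contribution is then positive, by Lemma 2(i). So exactly one of $K^{[s]}$ and $\widetilde K^{[s]}$ is nonzero, a contradiction.

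The polyhedra are therefore equal. By (6), the two kernels have comparable functions $F$. By Lemma 3, both are comparable to $W$.

**Sufficiency.** We may assume $\Delta\neq0$. Every $s\in E(\Delta)$ is hidden, so in Lemma 4 we can choose each $\bar s$ to be hidden too. By (7), $g=0$ wherever $F=0$. By (9) and Lemma 5, $\sum_{F>0}g^2/F^2<\infty$.

Take sites $x_1,\dots,x_n\in D$, and let $\mathbf e_k$ be the vector of values of $e^{ik\cdot x}$ at these sites. Let $\Sigma$ be any matrix with $\Sigma\succeq c\sum_kF(k)\mathbf e_k\mathbf e_k^*$. The operator with columns $F(k)^{1/2}\Sigma^{-1/2}\mathbf e_k$ has norm at most $c^{-1/2}$. Hence, for any $\mathcal A\subset\{F>0\}$,
$$\Big\|\Sigma^{-1/2}\Big(\sum_{k\in\mathcal A}g(k)\mathbf e_k\mathbf e_k^*\Big)\Sigma^{-1/2}\Big\|_F^2\le c^{-2}\sum_{k\in\mathcal A}\frac{g(k)^2}{F(k)^2}.\tag{14}$$
Apply this to the covariance matrix of $K$, with $\mathcal A=\{F>0\}$. It bounds (5) uniformly over all finite sets of sites. Lemma 1 gives $K\equiv\widetilde K$. ∎

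*Proof of Corollary 1.* By Lemma 2(i), $E(K')=\{\nu\}$. Indices above a hidden index are hidden, because $\mathcal N_T$ projects into $\mathcal N_{T'}$ for $T'\subset T$. Now apply Theorem 1. ∎

## B Proof of Theorem 2

We first evaluate $I_s(1/n)$, and then transfer the statistics of Appendix A to the data (2).

**Lemma 9.** *If $\mathcal L_{T(s)}\ne\emptyset$, then $I_s(1/n)\asymp r_n(s)$.*

*Proof.* The case $S=\emptyset$ is immediate. Otherwise, let $\Phi$ be the objective in (3) and put $N=\log_2n$. For $R_j=2^{u_j}$ with $u\in\mathbb N_0^S$, we have $\iota_s(R,1/n)\asymp2^{N\Phi(u/N)}$.

The function $\Phi$ is a minimum of finitely many affine functions, and it tends to $-\infty$ at infinity in the orthant. Its maximizers form a polytope $\mathcal P$ of dimension $m$. Lipschitz continuity and Hoffman's (1952) error bound for linear inequalities give $\gamma-\Phi(t)\asymp\operatorname{dist}(t,\mathcal P)$ on the orthant. Therefore
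$$n^\gamma\sum_u2^{-C\operatorname{dist}(u,N\mathcal P)}\lesssim I_s(1/n)\lesssim n^\gamma\sum_u2^{-c\operatorname{dist}(u,N\mathcal P)} .$$
At most $CN^m(1+r)^{|S|}$ points $u$ lie within distance $r$ of $N\mathcal P$. At least $cN^m$ lie within distance $\sqrt{|S|}$. So both sums have order $N^m$. ∎

**Lemma 10.** *For real symmetric $G\in C_c^\infty(Q\times Q)$, the statistic*
$$U(G)=\frac{|D|^2}{n(n-1)}\sum_{i\ne i'}G(x_i,x_{i'})y_iy_{i'}$$
*has mean $\langle G,K\rangle$ and variance $O(\|G\|_{1/n}^2)$.*

*Proof.* Given $f$, this is a U-statistic of independent pairs $(x_i,y_i)$. Its conditional mean is $\iint G(x,y)f(x)f(y)\,dx\,dy$, which has mean $\langle G,K\rangle$ and variance $2\operatorname{tr}(GKGK)$. The variance formula for U-statistics gives
$$\mathbb E\operatorname{Var}(U\mid f)\lesssim\frac1n\,\mathbb E\big[y_1^2\,(Gf)(x_1)^2\big]+\frac1{n^2}\,\mathbb E\big[G(x_1,x_2)^2y_1^2y_2^2\big].$$
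Centered jointly Gaussian variables satisfy $\mathbb E[X^2Y^2]\le3\,\mathbb EX^2\,\mathbb EY^2$. Conditioning on the sites, the right side is thus $O(\operatorname{tr}(GKG)/n+\operatorname{tr}(G^2)/n^2)$. Finally,
$$\|G\|_{1/n}^2=\operatorname{tr}(GKGK)+2\operatorname{tr}(GKG)/n+\operatorname{tr}(G^2)/n^2.$$
∎

*Proof of Theorem 2(i).* Let $\Sigma$ and $\widetilde\Sigma$ be the covariance matrices of $y$ given the sites. They are uniformly comparable, by (6) and Lemma 3. By (5), the divergence has the order of
$$\mathcal I_n=\mathbb E\|\Sigma^{-1/2}(\Sigma-\widetilde\Sigma)\Sigma^{-1/2}\|_F^2 .$$
Let $\Delta=K-\widetilde K$ and $s\in E(\Delta)$. Some component of one of the kernels has $T(\nu_l)\supset T(s)$. By admissibility and equality of the polyhedra, $\mathcal L_{T(s)}\ne\emptyset$, so $r_n(s)$ is defined.

**Lower bound.** Take $G$ from Lemma 8 with $\varepsilon=1/n$, scaled so that $\langle G,\Delta\rangle=1$. Write $U(G)=y^\top Hy$, where the symmetric matrix $H$ depends on the sites. Then
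$$\mathbb E\operatorname{tr}(H(\Sigma-\widetilde\Sigma))=1,\qquad2\,\mathbb E\|\Sigma^{1/2}H\Sigma^{1/2}\|_F^2=\mathbb E\operatorname{Var}(U\mid x_1,\dots,x_n)\le\operatorname{Var}U .$$
Cauchy–Schwarz and Lemma 10 give $1\le\mathcal I_n\operatorname{Var}U\lesssim\mathcal I_n/I_s(1/n)$. By Lemma 9, $\mathcal I_n\gtrsim r_n(s)$.

**Upper bound.** In Lemma 4, take $\bar s_j=s_j$ on $S$ and $\bar s_j=a_+$ on $T\setminus S$. Raising a scale from $1$ to $R_j$ reduces $F_T+\varepsilon$ by a factor of at most $R_j^{a_+}$. The additional sums in $I_{\bar s}$ are therefore bounded by convergent geometric series, and $I_{\bar s}(\varepsilon)\asymp I_s(\varepsilon)$.

Split the Fourier series of $\Delta$ at $\mathcal A=\{k:F(k)\ge1/n\}$. On $\mathcal A$, use (14). Off $\mathcal A$, use $\Sigma\succeq\tau^2I$, and bound the mean squares of the off-diagonal entries by Parseval's identity. This gives
$$\mathcal I_n\lesssim\sum_{k\in\mathcal A}\frac{g(k)^2}{F(k)^2}+n^2\sum_{k\notin\mathcal A}g(k)^2+n\Big(\sum_{k\notin\mathcal A}|g(k)|\Big)^2 .$$
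By (9), the first two terms are $O(\sum_{s\in E(\Delta)}I_s(1/n))$.

It remains to bound the last term with $g_s$ in place of $g$. If $T=\emptyset$, it vanishes because $F(0)\ge1$. Otherwise put
$$a(t)=\min_{l\in\mathcal L_T}\sum_{j\in T}a_{lj}t_j,\qquad\beta=\min\Big\{\sum_{j\in T}\bar s_jt_j:t\ge0,\ a(t)\ge1\Big\}.$$
A minimizer $t^*$ has $a(t^*)=1$, and so $\sum_Tp_jt_j^*<1$. Substituting $t^*$ in (3) shows that $\gamma(\bar s)>1-4\beta$.

If $k\notin\mathcal A$ and $g_s(k)\ne0$, then (7) shows that $t_j=\log\langle k_j\rangle/\log n$ satisfies $a(t)\ge1$. Hence $\prod_T\langle k_j\rangle^{-2\bar s_j}\le n^{-2\beta}$. For $0<\eta<1$, it follows that
$$\sum_{k\notin\mathcal A}g_s(k)\le n^{-2\beta(1-\eta)}\prod_{j\in T}\sum_{k_j}\langle k_j\rangle^{-2\eta\bar s_j-p_j}\lesssim n^{-2\beta(1-\eta)} .$$
For small $\eta$, the last term is thus $O(n^{\gamma(\bar s)})$. By Lemma 9, this is $O(I_{\bar s}(1/n))=O(r_n(s))$. ∎

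*Proof of Theorem 2(ii).* The preceding bounds are uniform over the weights.

Changing $w_l$ by $b$ gives $\Delta=bK_l$, with $E(\Delta)=\{\nu_l\}$. The upper bound in (i) then gives a divergence $O(b^2r_n(\nu_l))$. Take $b=c\,r_n(\nu_l)^{-1/2}$ with $c$ small. Le Cam's two-point inequality yields the lower bound on the risk.

For the upper bound, take the family (13) at $s=\nu_l$, with all $i_j=0$ and with $\zeta_j\ge0$ not identically zero. By Lemma 2, $\Lambda=\Lambda_R$ does not depend on $R$. Also $\Lambda(K_l)>0$, and $\Lambda(K_{l'})=0$ unless $\nu_{l'}\le\nu_l$. Lemmas 8–10 give an unbiased estimator of
$$\Lambda(K_l)\,w_l+\sum_{l'\ne l:\ \nu_{l'}\le\nu_l}\Lambda(K_{l'})\,w_{l'}$$
with variance $O(1/r_n(\nu_l))$.

If $\nu_{l'}\le\nu_l$, then $I_{\nu_{l'}}\ge I_{\nu_l}$. To see this, keep only the scales with $R_j=1$ outside $T(\nu_l)$. The indices are distinct, so the system is triangular. Solving it by induction along the partial order gives the stated risk for every $l$. ∎

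## C Proof of Theorem 3

Suppose $K_\theta$ and $K_{\theta'}$ have the same visible coefficients. By Theorem 1, the two infinite data sequences have equivalent laws. A consistent estimator converges almost surely under both laws along a common subsequence. Hence $\xi(\theta)=\xi(\theta')$.

For the converse, fix a pair $\theta_0,\theta_1$ whose kernels differ at a visible index $s$. As in Appendix B, $\mathcal L_{T(s)}\ne\emptyset$. Apply Lemma 8 to their difference, and take the scales $R^{(r)}$ from Lemma 5. Put
$$U_n=\frac1N\sum_{r=1}^NU(G_{R^{(r)}}),\qquad N=\lceil\sqrt{\log n}\,\rceil .$$
For large $n$ and $r\le N$, we have $F_T(R^{(r)})\ge2^{-a_+JN}\ge1/n$. Thus $\iota_s(R^{(r)},1/n)\gtrsim1$. All kernels $K_\theta$ share the same functions $F_T$, so the norm bound in Lemma 8 holds for each of them. By Lemma 10, $\operatorname{Var}_\theta U_n=O(1/N)$ for every $\theta$.

The mean $\langle G_{R^{(r)}},K_\theta\rangle$ is the real part of a weighted sum of products of block functionals. In a block with $t_j>0$, the functional converges to (12) by Lemma 7, and (12) is independent of the scale because the kernels are log-free. In every other block, the functional is a fixed combination of probes. So the means converge to a limit $\Lambda(\theta)$.

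This limit is continuous in $\theta$. Indeed, (12) is the integral of $v_{2\sigma}$ against a fixed Schwartz function, and $v_{2\sigma}$ is continuous in the matrices $B$ and in finitely many Taylor coefficients of the analytic kernels. We have shown that $U_n\to\Lambda(\theta)$ in probability under every $\theta$, with $\Lambda$ continuous and $\Lambda(\theta_0)\ne\Lambda(\theta_1)$.

Each such $\Lambda$ separates an open set of pairs. By the Lindelöf property, countably many of them, $\Lambda_1,\Lambda_2,\dots$, separate all pairs with different visible coefficients. Let $U_{i,n}$ be their estimators. From a countable dense subset of $\Theta$, choose $\widehat\theta_n$ to minimize
$$\sum_i2^{-i}\min\{1,|\Lambda_i(\widehat\theta_n)-U_{i,n}|\}$$
to within $1/n$. Under the true value $\theta$, the triangle inequality gives
$$\sum_i2^{-i}\min\{1,|\Lambda_i(\widehat\theta_n)-\Lambda_i(\theta)|\}\to0$$
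in probability. As a function of $\widehat\theta_n$, this sum is continuous. For each $\eta>0$, it is positive on the compact set $\{\theta':|\xi(\theta')-\xi(\theta)|\ge\eta\}$, and so it is bounded away from zero there. Hence $\xi(\widehat\theta_n)\to\xi(\theta)$ in probability. ∎

## D Proof of Proposition 1

On the larger domain, consider the process $f(\cdot,2\pi)-f(\cdot,0)$. Its kernel is $2(1-e^{-2\pi})M_{3/2}$ under $K$. Under $\widetilde K$, it has the additional term $4M_{7/4}$. The index $7/4=3/2+1/4$ is visible, so the laws are orthogonal by Theorem 1.

On the smaller domain, put $C_k=\langle k\rangle^{-2}\mathrm{Per}+\langle k\rangle^{-4}M_{1/2}$ for $k\in\mathbb Z$. Let $\beta_k$ be the squared norm of $e^{ix/2}$ in the complex reproducing kernel Hilbert space of $C_k$ on $[0,\frac12]$. Then $\cos(h_2/2)\preceq\beta_kC_k$ on this interval. Applying Lemma 3 in the first coordinate gives, on the smaller domain,
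$$K\succeq c\sum_k\beta_k^{-1}e^{ikh_1}\cos(h_2/2),\qquad0\preceq\widetilde K-K\preceq C\sum_k\langle k\rangle^{-9/2}e^{ikh_1}\cos(h_2/2).$$
The Frobenius norm is monotone on positive semidefinite matrices. The argument for (14), with frequencies $(k,\pm\frac12)$, therefore bounds (5) by $C\sum_k\langle k\rangle^{-9}\beta_k^2$. Since $K\preceq\widetilde K$, finiteness of this sum also makes the kernels comparable, and Lemma 1 then gives equivalence.

To bound $\beta_k$, use the trigonometric polynomial
$$q_N(x)=\sum_{r=0}^N\binom{1/2}{r}(e^{ix}-1)^r .$$
On $[0,\frac12]$ we have $|e^{ix}-1|\le\frac12$, and $|\binom{1/2}r|\le1/r$ for $r\ge1$. So $\|e^{ix/2}-q_N\|_{H^1}^2\lesssim4^{-N}$. The space $H^1[0,\frac12]$ is the reproducing kernel Hilbert space of $M_{1/2}$, up to equivalence of norms.

The Fourier coefficients of $q_N$ are at most $2^{N+1}$ in modulus. The $r$th Fourier coefficient of $\mathrm{Per}$ is at least $e^{-1}2^{-|r|}/|r|!$. So $q_N$ has squared norm $O(C^NN!)$ in the space of $\mathrm{Per}$. Consequently,
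$$\beta_k\lesssim\langle k\rangle^2C^NN!+\langle k\rangle^44^{-N}.$$
Take $N=\lceil\sqrt{\log\langle k\rangle}\,\rceil$. The second term then dominates, and
$$\sum_k\langle k\rangle^{-9}\beta_k^2\lesssim\sum_k\langle k\rangle^{-1}16^{-\sqrt{\log\langle k\rangle}}<\infty .$$
∎

## E Proof of Theorem 4

For a vector $u\ne0$, the process $u^\top f$ has the admissible kernel $\sum_l(u^\top A_lu)K_l$, with the same polyhedra. The coefficients take values in symmetric matrices. If a visible coefficient differs, it therefore differs for some $u$, and Theorem 1 gives orthogonality.

Suppose all visible coefficients agree. Theorem 1, applied to one projection, shows that the polyhedra agree. By Lemma 3, both matrix kernels are comparable to $W$ times the identity matrix. After normalizing by this kernel, the squared Frobenius norm in (5) is a sum over the $q^2$ entries of $K-\widetilde K$. Each entry lies in $V$ and has nonzero coefficients only at hidden indices. Lemmas 4 and 5, with (9) and (14), bound its contribution uniformly in the sites. Lemma 1 gives equivalence. ∎

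## F Proof of Corollary 2

Give absent terms weight zero. Every nonempty $\mathcal N_T$ equals $\prod_{j\in T}[\nu_j,\infty)$.

Assume the kernels are equivalent, and argue by downward induction on $|T|\ge1$. For $i\in T$, consider the index equal to $\nu_i$ at $i$, to $\infty$ on $T\setminus\{i\}$, and to $*$ elsewhere. It is visible. Only supersets of $T$ contribute to its coefficient, and the terms of strict supersets agree by induction. Hence the function
$$w_T\,\alpha_{T,i}^{2\nu_i}\prod_{j\in T\setminus\{i\}}\big(M_{\nu_j}(\alpha_{T,j}|h_j|)-1\big)$$
is the same for both kernels.

Letting all $h_j\to\infty$ determines $w_T\alpha_{T,i}^{2\nu_i}$, and in particular whether $T\in\mathcal T$. If $T\in\mathcal T$, the function also determines $\alpha_{T,j}$ for $j\ne i$. When $|T|\ge2$, varying $i$ determines all the ranges, and then $w_T$.

Conversely, under the three conditions, $K-\widetilde K$ is a constant plus differences of main effects whose leading coefficients cancel. So a nonzero coefficient has either $T(s)=\emptyset$, or $T(s)=\{j\}\in\mathcal T$ and $s_j\ge\nu_j+1$. All these indices are hidden, and Theorem 1 gives equivalence. ∎

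## References

Anderes, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. *Ann. Statist.* 38.

Bachoc, F., Porcu, E., Bevilacqua, M., Furrer, R. and Faouzi, T. (2022). Asymptotically equivalent prediction in multivariate geostatistics. *Bernoulli* 28.

Bolin, D. and Kirchner, K. (2023). Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. *Bernoulli* 29.

Castruccio, S. (2026a). A general framework for identifiability and estimation of microergodic parameters: the Matérn model and beyond. arXiv:2612.10006.

Castruccio, S. (2026b). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Chen, H.-S., Simpson, D. G. and Ying, Z. (2000). Infill asymptotics for a stochastic process model with measurement error. *Statist. Sinica* 10.

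Chen, J., Mu, W., Li, Y. and Li, D. (2023). On the identifiability and interpretability of Gaussian process models. *NeurIPS*. arXiv:2310.17023.

Duvenaud, D., Lloyd, J. R., Grosse, R., Tenenbaum, J. B. and Ghahramani, Z. (2013). Structure discovery in nonparametric regression through compositional kernel search. *ICML*.

Duvenaud, D., Nickisch, H. and Rasmussen, C. E. (2011). Additive Gaussian processes. *NeurIPS*.

Hájek, J. (1958). On a property of normal distributions of any stochastic process. *Czechoslovak Math. J.* 8.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Howald, J. A. (2001). Multiplier ideals of monomial ideals. *Trans. Amer. Math. Soc.* 353.

Lloyd, J. R., Duvenaud, D., Grosse, R., Tenenbaum, J. B. and Ghahramani, Z. (2014). Automatic construction and natural-language description of nonparametric regression models. *AAAI*.

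Loh, W.-L. (2005). Fixed-domain asymptotics for a subclass of Matérn-type Gaussian random fields. *Ann. Statist.* 33.

Pillai, N. S. (2026). Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$. arXiv:2603.23959.

Qaqish, A. and Li, D. (2025). Identifiability for Gaussian processes with holomorphic kernels. *ICLR*.

Safikhani, A. and Xiao, Y. (2018). Spectral conditions for equivalence of Gaussian random fields with stationary increments. arXiv:1806.04181.

Skorokhod, A. V. and Yadrenko, M. I. (1973). On absolute continuity of measures corresponding to homogeneous Gaussian fields. *Theory Probab. Appl.* 18.

Stein, M. L. (1995). Fixed-domain asymptotics for spatial periodograms. *J. Amer. Statist. Assoc.* 90.

Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.

Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. *J. R. Stat. Soc. B* 83.

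van Zanten, H. (2007). When is a linear combination of independent fBm's equivalent to a single fBm? *Stochastic Process. Appl.* 117.

Varchenko, A. N. (1976). Newton polyhedra and estimation of oscillating integrals. *Funct. Anal. Appl.* 10.

Ying, Z. (1993). Maximum likelihood estimation of parameters under a spatial sampling scheme. *Ann. Statist.* 21.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* 99.
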